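\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sK}{\mathsf{K}_{\Gamma}}
\newcommand{\tK}{\widetilde{\mathsf{K}}_{\Gamma}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\tk}{\widetilde{\mathsf{k}}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bP}{\mathbf{P}}
\DeclareMathOperator{\bE}{\mathbf{E}}
\DeclareMathOperator{\Vol}{\mathbf{Vol}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

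\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{flushleft}
{\Large\bfseries Reverse volume inequalities for expectile regions\\[0.3ex]
and expectile-based inequality indices}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\rule{\linewidth}{0.8pt}

\begin{description}
\item[Abstract.]
Cascos and Tarsia bounded the volumes of the expectile regions and of the expectile star-shaped set of an integrable random vector in $\R^d$ by the $d$-th power of its mean Euclidean deviation. We study how far these bounds can be improved. Their constants are optimal and, once the deviation is minimized over volume-preserving linear maps, both bounds can be reversed for every integrable law. The uniform law on the vertices of a simplex shows that our reverse constants are optimal up to a factor $O(\sqrt d)$, at each fixed level and for the star-shaped set. In particular, as $d\to\infty$, the $d$-th root of the volume of that set, multiplied by $d$, lies between $0.262\ldots-o(1)$ and $\sqrt{\ee}+o(1)$ times the minimized deviation, and both constants are best possible. The proof rests on a comparison of independent interest: for every integrable law and every level in $]0,1/2[$, an explicit expression in the expected volumes of sample convex hulls gives the volume of the expectile region within a factor $d+1$.

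\item[Key words.] Expectile regions, inequality indices, lift zonoids, random convex hulls, reverse Brascamp--Lieb inequality.

\item[AMS subject classifications.] 60D05, 52A40, 60E15, 62H05, 62P20.
\end{description}

\section*{Introduction}

Multivariate dispersion is often measured by the volume of a set attached to a distribution. Classical choices are the convex hull of a sample (see~\cite{efron}) and the lift zonoid, which extends the region enclosed by the Lorenz curves and leads to volume-based Gini indices (see~\cite{km97,km98}). The expectiles of~\cite{np} provide another family of such sets, the expectile regions of~\cite{co,dp}.

Cascos and Tarsia~\cite{ct} assemble the regions $E^d_{\bX}(\alpha)$ of a random vector $\bX$ into a star-shaped set $\cE^d_{\bX}\subset\R^{d+1}$, and they build inequality indices from the volumes of these sets. For every integrable $\bX$ they prove
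\begin{equation}\label{eq:ct}
\Vol_d[E^d_{\bX}(\alpha)]\le \sK(d)\Big(\frac{1-2\alpha}{\alpha}\Big)^{d}\delta^d,
\qquad
\Vol_{d+1}[\cE^d_{\bX}]\le \tK(d)\,\delta^d,
\end{equation}
with $\delta=\bE\norm{\bX-\bE[\bX]}$ and explicit constants. The scalar case of the first bound is in~\cite{ek}. The left-hand sides are invariant under linear maps of determinant one, so~\eqref{eq:ct} remains true when $\delta$ is replaced by the \emph{affine mean deviation}
\[
\delta(\bX):=\inf_{\det A=1}\bE\norm{A(\bX-\bE[\bX])}.
\]
This replacement is needed before one can ask for a converse, since the volumes vanish for laws carried by a hyperplane.

The present paper studies how much room is left in~\eqref{eq:ct}. Put
\begin{equation}\label{eq:notation}
s:=\frac{\alpha}{1-2\alpha},\qquad
\beta(\alpha):=\frac{s^s}{(1+s)^{1+s}},\qquad
\sV_d:=\frac{(d+1)^{(d+1)/2}}{d!\,d^{d/2}},
\end{equation}
so that $\sV_d$ is the volume of a regular simplex inscribed in the unit sphere. Our main result (Proposition~\ref{prop:main}) is that, for every $d\ge1$, every integrable $\bX$ and every $\alpha\in\,]0,1/2[$,
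\begin{equation}\label{eq:main}
\Vol_d[E^d_{\bX}(\alpha)]\ \ge\ \sV_d\,\beta(\alpha)^{d+1}\,\delta(\bX)^d .
\end{equation}
The uniform law on the vertices of a simplex attains this bound within the factor $\ee\sqrt{d+1}/\beta(\alpha)$. We also show that the constants in~\eqref{eq:ct} cannot be lowered. For the star-shaped set it follows that, uniformly over integrable laws as $d\to\infty$,
\begin{equation}\label{eq:rates}
(\cc-o(1))\,\delta(\bX)\ \le\ d\,\Vol_{d+1}[\cE^d_{\bX}]^{1/d}\ \le\ (\sqrt{\ee}+o(1))\,\delta(\bX),
\end{equation}
where $\cc:=\ee\max_\alpha\alpha\beta(\alpha)=0.262\ldots$, and that both constants are best possible. Thus the largest factor by which the affinely optimized bound can exceed the true volume is $(\sqrt{\ee}/\cc+o(1))^d$, with $\sqrt{\ee}/\cc\approx6.29$.

The proof passes through random polytopes. Let $v_N(\bX)$ be the expected volume of the convex hull of $N$ independent copies of $\bX$. Under the same assumptions, Proposition~\ref{prop:sandwich} states that
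\begin{equation}\label{eq:sandwich}
H_{\bX}(\alpha)\le\Vol_d[E^d_{\bX}(\alpha)]\le(d+1)\,H_{\bX}(\alpha),
\qquad
H_{\bX}(\alpha):=\sup_{N>d}\frac{v_N(\bX)}{\sum_{k=0}^d\binom Nk s^k}.
\end{equation}
As constants independent of $\alpha$, both $1$ and $d+1$ are optimal. We then prove that, at fixed $\delta(\bX)$, the uniform law on the vertices of a simplex minimizes the expected hull volume of a Poisson sample of any intensity (Proposition~\ref{prop:poisson}).

The closest earlier results belong to convex geometry. Ball~\cite{ball-shadows} showed that cubes minimize the volume of zonoids generated by isotropic measures. Barthe, for discrete measures, and Lutwak, Yang and Zhang, in general, showed that regular simplices minimize the volume of the convex hull of the support of a centred isotropic measure on the sphere; see~\cite[Theorem~2]{lyz}, and~\cite{sw} for related results on Wulff shapes. These inequalities correspond to the limits $\alpha\uparrow1/2$ and $\alpha\downarrow0$, whereas the volume of the star-shaped set is governed by intermediate levels. From this line of work we take Lewis's position~\cite{lewis}, Ball's lifting to dimension $d+1$~\cite{ball-ratios}, and Barthe's reverse Brascamp--Lieb inequality~\cite{barthe}. Comparing random hulls with depth regions is also an established idea, used for halfspace depth in~\cite{dfm}. To our knowledge, the estimates~\eqref{eq:main} and~\eqref{eq:sandwich}, the constant $\cc$, and the Poisson inequality are new.

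The paper is arranged as follows. Section~\ref{sec:geometry} collects the geometric background. Section~\ref{sec:hulls} compares expectile regions with random convex hulls, and Section~\ref{sec:reverse} proves the reverse inequalities. Section~\ref{sec:extremal} treats optimality and the consequences for inequality indices. Section~\ref{sec:conclusions} states what remains open. Two technical proofs are given in Appendices~\ref{app:hull} and~\ref{app:product}.

\section{Expectile geometry and affine mean deviation}\label{sec:geometry}

This section describes expectile regions through zonoids and records the properties of $\delta(\bX)$ that we need. Both propositions are essentially known, and we include their short proofs.

\subsection{Preliminaries and notation}

Let $L^1_d$ be the space of integrable $\R^d$-valued random vectors on an atomless probability space. Throughout, $d\ge1$, $\alpha\in\,]0,1/2[$, and $s\in\,]0,\infty[$ is tied to $\alpha$ by~\eqref{eq:notation}. Expressions such as $\by/\norm{\by}$ are read as $0$ when $\by=0$.

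For $Y\in L^1_1$ and $\tau\in\,]0,1[$, the expectile $e_Y(\tau)$ is the unique root $x$ of $\tau\bE[(Y-x)_+]=(1-\tau)\bE[(Y-x)_-]$. For $\bX\in L^1_d$,
\[
E^d_{\bX}(\alpha):=\big\{\bz\in\R^d:\ \ip{\bz}{\bu}\le e_{\ip{\bX}{\bu}}(1-\alpha)\ \text{ for all }\bu\in\mathbb S^{d-1}\big\}.
\]
The set $\cE^d_{\bX}$ is the closure of $\{(\alpha,\alpha\bz):0<\alpha<1/2,\ \bz\in E^d_{\bX}(\alpha)\}$. By~\cite[Section~5.2]{ct},
\begin{equation}\label{eq:star}
\Vol_{d+1}[\cE^d_{\bX}]=\int_0^{1/2}\alpha^d\Vol_d[E^d_{\bX}(\alpha)]\,d\alpha .
\end{equation}
Expectile regions are affinely equivariant. Hence their volumes, as well as $v_N(\bX)$ and $\delta(\bX)$, are unchanged by translations and by linear maps of determinant one.

The bounds~\eqref{eq:ct} are Proposition~5.3 and Corollary~5.1 of~\cite{ct} (Corollaries~1.2 and~2.1 when $d=1$). If $\bm\vartheta$ is uniform on $\mathbb S^{d-1}$, $r_d:=\bE[(\vartheta_1)_+]$, and $B^d$ is the unit ball, their constants can be written as
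\[
\sK(d)=\Vol_d[r_dB^d],\qquad \tK(d)=\frac{\sK(d)}{2(d+1)} .
\]
Since $r_d\sim(2\pi d)^{-1/2}$ and $\Vol_d[B^d]^{1/d}\sim(2\pi\ee/d)^{1/2}$, and by Stirling's formula,
\begin{equation}\label{eq:stirling}
d\,\sK(d)^{1/d}\to\sqrt{\ee},\qquad d\,\sV_d^{1/d}\to\ee\qquad(d\to\infty).
\end{equation}

The zonoid of $\bY\in L^1_m$ is
\[
Z(\bY):=\{\bE[h\bY]:\ h\text{ is a random variable with values in }[0,1]\}.
\]
It is compact and convex, with support function $\bu\mapsto\bE[\ip{\bY}{\bu}_+]$; see~\cite{km98}. If $\bY$ takes finitely many values $\by_i$ with probabilities $p_i$, then $Z(\bY)=\sum_i[0,p_i]\,\by_i$. Convergence $\bY_k\to\bY$ in $L^1_m$ implies $Z(\bY_k)\to Z(\bY)$ in the Hausdorff metric. We also use that the integral of a fixed continuous function over a compact convex set is continuous in that metric.

\subsection{Expectile regions and lift zonoids}

The lift zonoid of $\bX\in L^1_d$ is $\widehat Z(\bX):=Z((1,\bX))\subset[0,1]\times\R^d$. We denote its sections and their volumes by
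\[
Z_t:=\{\bz:(t,\bz)\in\widehat Z(\bX)\},\qquad a_{\bX}(t):=\Vol_d[Z_t],\qquad t\in[0,1].
\]
If $\bX$ is centred, then $0\in Z_t$ (take $h\equiv t$) and $Z_{1-t}=-Z_t$ (replace $h$ by $1-h$).

The following is a form of the dual representation of expectiles; see~\cite{bkmr,delbaen}, \cite[Propositions~3.1 and~3.2]{dt} and~\cite[Theorem~3.4]{lh}.

\begin{proposition}\label{prop:dual}
Let $\bX\in L^1_d$ be centred. Then
\begin{equation}\label{eq:dual}
E^d_{\bX}(\alpha)=\bigcup_{t\in[0,1]}\frac{Z_t}{s+t}
=\bigg\{\frac{\bE[(s+h)\bX]}{\bE[s+h]}:\ 0\le h\le1\bigg\}.
\end{equation}
\end{proposition}

\begin{proof}
The last two sets agree because $\bE[\bX]=0$. They form the image of $\widehat Z(\bX)$ under the perspective map $(t,\bz)\mapsto\bz/(s+t)$, which is compact and convex. Fix $\bu$ and put $Y=\ip{\bX}{\bu}$. The support function of this image at $\bu$ is the least $x$ such that $\ip{\bz}{\bu}-xt\le sx$ on $\widehat Z(\bX)$, that is, such that $\bE[(Y-x)_+]\le sx$. By continuity and monotonicity, it is the unique root of $\bE[(Y-x)_+]=sx$. Since $\bE[(Y-x)_-]=\bE[(Y-x)_+]+x$, this root is $e_Y(1-\alpha)$.
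\end{proof}

\subsection{Affine mean deviation}

For $\bY\in L^1_m$, let $\Lambda(\bY):=\inf_{\det A=1}\bE\norm{A\bY}$, so that $\delta(\bX)=\Lambda(\bX-\bE[\bX])$. This quantity vanishes if $\bY$ is carried by a proper linear subspace. Following the construction in~\cite{lewis}, we say that $\bY$ is in \emph{Lewis position} if
\[
\bE\bigg[\frac{\bY\bY^\top}{\norm{\bY}}\bigg]=\frac{\bE\norm{\bY}}{m}\,I_m .
\]

\begin{proposition}\label{prop:lewis}
Let $\bY\in L^1_m$.
\begin{enumerate}
\item[(i)] For every random vector $\bU$ in $\R^m$ with $\norm{\bU}\le1$,
\begin{equation}\label{eq:trace}
\Lambda(\bY)\ge m\,\big|\det\bE[\bY\bU^\top]\big|^{1/m}.
\end{equation}
In particular, $\Lambda(\bY)=\bE\norm{\bY}$ whenever $\bY$ is in Lewis position.
\item[(ii)] If $\bY$ is not carried by a proper linear subspace, then $\Lambda(\bY)>0$, and $A\bY$ is in Lewis position for some $A$ with $\det A=1$.
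\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\det A=1$ and $M=A\bE[\bY\bU^\top]$. Choose an orthogonal matrix $O$ such that $\tr(OM)$ is the sum of the singular values of $M$. The inequality of arithmetic and geometric means gives
\[
m\,|\det M|^{1/m}\le\tr(OM)=\bE[\ip{OA\bY}{\bU}]\le\bE\norm{A\bY}.
\]
This proves~\eqref{eq:trace}. For the second assertion, take $\bU=\bY/\norm{\bY}$.

(ii) The map $A\mapsto\bE\norm{A\bY}$ is a norm on matrices, so it attains a positive minimum on the closed set $\{\det A=1\}$. Let $\bW=A\bY$ for a minimizer $A$. If $B$ is symmetric with zero trace, the derivative of $\bE\norm{\exp(\varepsilon B)\bW}$ at $\varepsilon=0$ vanishes. By dominated convergence, this derivative is $\bE[\ip{B\bW}{\bW}/\norm{\bW}]$. Hence $\bE[\bW\bW^\top/\norm{\bW}]$ is a multiple of $I_m$, and its trace identifies the multiple.
\end{proof}

\section{Expectile regions and random convex hulls}\label{sec:hulls}

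The section function $a_{\bX}$ determines all expected hull volumes, and it controls the volume of each expectile region from both sides. Combining these two facts yields~\eqref{eq:sandwich}.

\subsection{Expected hull volumes}

Let $\bX_1,\bX_2,\dots$ be independent copies of $\bX$. For $N\ge0$ and $\lambda>0$, put
\[
v_N(\bX):=\bE\big[\Vol_d[\conv\{\bX_1,\dots,\bX_N\}]\big],
\qquad
w_\lambda(\bX):=\sum_{N\ge0}\ee^{-\lambda}\frac{\lambda^N}{N!}\,v_N(\bX).
\]
Thus $v_N(\bX)=0$ for $N\le d$, and $w_\lambda(\bX)$ is the expected hull volume of a sample whose size is Poisson with mean $\lambda$. For $N>d$, let
\[
b_N(t):=(d+1)\binom{N}{d+1}(1-t)^{N-d-1},\qquad t\in[0,1].
\]

\begin{proposition}\label{prop:hull}
Let $\bX\in L^1_d$. Then, for every $N>d$ and $\lambda>0$,
\begin{equation}\label{eq:hull}
v_N(\bX)=\int_0^1b_N(t)\,a_{\bX}(t)\,dt,
\qquad
w_\lambda(\bX)=\frac{\lambda^{d+1}}{d!}\int_0^1\ee^{-\lambda t}a_{\bX}(t)\,dt .
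\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:hull}. For $N=d+1$, this is the determinant formula for the volume of a zonoid (see~\cite{vitale,km98}), and for $d=1$ it is equivalent to the usual formula for the expected range. Related beta-weighted representations appear in~\cite{efron,ww}. We use~\eqref{eq:hull} as a tool and claim no priority for it.

\subsection{A two-sided comparison}

\begin{proposition}\label{prop:sandwich}
Let $\bX\in L^1_d$ and $\alpha\in\,]0,1/2[$. With $H_{\bX}(\alpha)$ as in~\eqref{eq:sandwich},
\[
H_{\bX}(\alpha)\ \le\ \Vol_d[E^d_{\bX}(\alpha)]\ \le\ s\sum_{N>d}\frac{v_N(\bX)}{(1+s)^N}\ \le\ (d+1)\,H_{\bX}(\alpha).
\]
\end{proposition}

\begin{proof}
We may assume that $\bX$ is centred. Expanding $(s+t)^d$ and evaluating the beta integrals gives
\begin{equation}\label{eq:beta}
\int_0^1b_N(t)(s+t)^d\,dt
=\sum_{k=0}^d\binom dk s^k\,\frac{N!\,(d-k)!}{d!\,(N-k)!}
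=\sum_{k=0}^d\binom Nk s^k .
\end{equation}
The negative binomial series gives
\begin{equation}\label{eq:series}
\sum_{N>d}\frac{b_N(t)}{(1+s)^N}=\frac{(d+1)(1+s)}{(s+t)^{d+2}} .
\end{equation}

By~\eqref{eq:dual}, $a_{\bX}(t)\le(s+t)^d\Vol_d[E^d_{\bX}(\alpha)]$ for every $t$. Integrating against $b_N$ and using~\eqref{eq:hull} and~\eqref{eq:beta} proves the first inequality.

For the second, we use the section--projection argument of Rogers and Shephard~\cite{rs} after a projective change of variable. Fix $\bu\in\mathbb S^{d-1}$, and let $L(t)$ and $R$ be the radial functions of $Z_t$ and $E^d_{\bX}(\alpha)$ at $\bu$. The function $L$ is nonnegative and concave on $[0,1]$, and $R=\max_tL(t)/(s+t)$ by~\eqref{eq:dual}. Therefore $g(y):=y\,L(1/y-s)$ is nonnegative and concave on $[1/(1+s),1/s]$, with maximum $R$. It dominates a tent function of height $R$ on this interval, whose length is $1/(s(1+s))$. Hence
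\[
\frac{R^d}{(d+1)s(1+s)}\le\int_{1/(1+s)}^{1/s}g(y)^d\,dy=\int_0^1\frac{L(t)^d}{(s+t)^{d+2}}\,dt .
\]
Integrating over $\bu$ in polar coordinates, and then using~\eqref{eq:series} and~\eqref{eq:hull}, we obtain
\[
\Vol_d[E^d_{\bX}(\alpha)]\le(d+1)s(1+s)\int_0^1\frac{a_{\bX}(t)}{(s+t)^{d+2}}\,dt
=s\sum_{N>d}\frac{v_N(\bX)}{(1+s)^N}.
\]

Finally, $v_N(\bX)\le H_{\bX}(\alpha)\int_0^1b_N(t)(s+t)^d\,dt$ by~\eqref{eq:beta}. By~\eqref{eq:series}, the last expression is therefore at most
\[
H_{\bX}(\alpha)\,(d+1)s(1+s)\int_0^1\frac{dt}{(s+t)^2}=(d+1)\,H_{\bX}(\alpha).\qedhere
\]
\end{proof}

Since $\sum_{k\le d}\binom Nk s^k\le(1+s)^N$, the first inequality has the following consequence, whose second part is obtained by averaging over a Poisson sample size.

\begin{corollary}\label{cor:transfer}
Let $\bX\in L^1_d$ and $\alpha\in\,]0,1/2[$. Then, for every $N\ge0$ and $\lambda>0$,
\[
v_N(\bX)\le(1+s)^N\Vol_d[E^d_{\bX}(\alpha)],
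\qquad
w_\lambda(\bX)\le\ee^{\lambda s}\Vol_d[E^d_{\bX}(\alpha)].
\]
\end{corollary}

\section{Reverse volume inequalities}\label{sec:reverse}

By Corollary~\ref{cor:transfer}, any lower bound for $w_\lambda(\bX)$ gives one for expectile volumes. By~\eqref{eq:hull}, $w_\lambda(\bX)$ is the integral of an exponential function over a zonoid, and such integrals can be minimized exactly.

\subsection{Poisson convex hulls}

We use the reverse Brascamp--Lieb inequality of Barthe~\cite{barthe} in the following form. Let $\bu_1,\dots,\bu_k\in\R^m$ be unit vectors and let $c_1,\dots,c_k>0$ satisfy $\sum_ic_i\bu_i\bu_i^\top=I_m$. Let $f_i\colon\R\to[0,\infty[$ be integrable, and let $F\colon\R^m\to[0,\infty[$ be measurable, with $F(\sum_ic_ir_i\bu_i)\ge\prod_if_i(r_i)^{c_i}$ for all $r_1,\dots,r_k\in\R$. Then
\begin{equation}\label{eq:barthe}
\int_{\R^m}F\ \ge\ \prod_{i=1}^k\Big(\int_\R f_i\Big)^{c_i}.
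\end{equation}

Put $\varphi(x):=\int_0^1\ee^{-xr}\,dr$ for $x\in\R$. By H\"older's inequality, $\ln\varphi$ is convex. The case $\ell=0$ of the next result is Ball's zonoid inequality~\cite{ball-shadows}.

\begin{proposition}\label{prop:zonoid}
Let $\bY\in L^1_m$ and let $\ell\colon\R^m\to\R$ be linear. Then
\[
\int_{Z(\bY)}\ee^{-\ell(\by)}\,d\by\ \ge\ \bigg[\frac{\Lambda(\bY)}{m}\,\varphi\Big(\frac{\bE[\ell(\bY)]}{m}\Big)\bigg]^m .
\]
\end{proposition}

\begin{proof}
We may assume that $\Lambda(\bY)>0$. Replacing $(\bY,\ell)$ by $(A\bY,\ell\circ A^{-1})$, where $\det A>0$, multiplies both sides by $\det A$. By Proposition~\ref{prop:lewis}, we may thus assume that $\bY$ is in Lewis position and that $\Lambda(\bY)=\bE\norm{\bY}=m$.

Suppose first that $\bY$ is finitely valued. Let $\by_i$ be its nonzero values, with probabilities $p_i>0$, and put $c_i=p_i\norm{\by_i}$ and $\bu_i=\by_i/\norm{\by_i}$. Then
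\[
\sum_ic_i\bu_i\bu_i^\top=I_m,\qquad\sum_ic_i=m,\qquad\sum_ic_i\bu_i=\bE[\bY],\qquad Z(\bY)=\sum_i[0,c_i]\,\bu_i .
\]
The functions $F=\ee^{-\ell}\mathbf 1_{Z(\bY)}$ and $f_i(r)=\ee^{-r\ell(\bu_i)}\mathbf 1_{[0,1]}(r)$ satisfy the hypothesis of~\eqref{eq:barthe}. Together with Jensen's inequality, this gives
\[
\int_{Z(\bY)}\ee^{-\ell}\ \ge\ \prod_i\varphi(\ell(\bu_i))^{c_i}\ \ge\ \varphi\Big(\frac1m\sum_ic_i\,\ell(\bu_i)\Big)^m,
\]
as required. By the initial reduction, the proposition holds for all finitely valued vectors.

In general, take finitely valued $\bY_k\to\bY$ in $L^1_m$. Applying~\eqref{eq:trace} to $\bY_k$ with $\bU=\bY/\norm{\bY}$ shows that $\liminf_k\Lambda(\bY_k)\ge m$. The integrals over $Z(\bY_k)$ and the means $\bE[\ell(\bY_k)]$ converge, so the inequality passes to the limit.
\end{proof}

Let $\bS_d$ be uniformly distributed on the vertices of a regular simplex inscribed in $\mathbb S^{d-1}$. It is centred and in Lewis position, so $\delta(\bS_d)=1$.

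\begin{proposition}\label{prop:poisson}
Let $\bX\in L^1_d$. Then, for every $\lambda>0$,
\[
w_\lambda(\bX)\ \ge\ \sV_d\,\big(1-\ee^{-\lambda/(d+1)}\big)^{d+1}\,\delta(\bX)^d .
\]
Equality holds for $\bX=\bS_d$.
\end{proposition}

\begin{proof}
We may assume that $\delta:=\delta(\bX)>0$ and that $\bX$ is centred and in Lewis position. Consider the vectors
\[
\bY=(1,\bX),\qquad\bU=\frac1{\sqrt{d+1}}\Big(1,\ \sqrt d\,\frac{\bX}{\norm{\bX}}\Big)
\]
in $\R^{d+1}$. Then $\norm{\bU}\le1$. Since $\bE[\bX]=0$, the matrix $\bE[\bY\bU^\top]$ is block triangular:
\[
\bE[\bY\bU^\top]=\frac1{\sqrt{d+1}}\begin{pmatrix}1&*\\0&(\delta/\sqrt d)\,I_d\end{pmatrix}.
\]
Although $\bY$ need not be in Lewis position, inequality~\eqref{eq:trace} applies and yields
\[
\Lambda(\bY)^{d+1}\ge(d+1)^{(d+1)/2}\,d^{-d/2}\,\delta^d=d!\,\sV_d\,\delta^d .
\]
Now apply Proposition~\ref{prop:zonoid} with $m=d+1$ and $\ell(t,\bz)=\lambda t$, for which $\bE[\ell(\bY)]=\lambda$. By~\eqref{eq:hull},
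\[
w_\lambda(\bX)=\frac{\lambda^{d+1}}{d!}\int_{Z(\bY)}\ee^{-\ell}
\ \ge\ \frac{\Lambda(\bY)^{d+1}}{d!}\big(1-\ee^{-\lambda/(d+1)}\big)^{d+1},
\]
and the inequality follows.

In a Poisson sample from $\bS_d$, the $d+1$ vertices appear independently, each with probability $1-\ee^{-\lambda/(d+1)}$. The hull has volume $\sV_d$ if all of them appear, and zero otherwise. This proves equality.
\end{proof}

\subsection{Expectile regions and the star-shaped set}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let $\bX\in L^1_d$. Then, for every $\alpha\in\,]0,1/2[$,
\[
\Vol_d[E^d_{\bX}(\alpha)]\ge\sV_d\,\beta(\alpha)^{d+1}\,\delta(\bX)^d .
\]
Moreover,
\[
\Vol_{d+1}[\cE^d_{\bX}]\ge\sV_d\,J_d\,\delta(\bX)^d,
\qquad J_d:=\int_0^{1/2}\alpha^d\beta(\alpha)^{d+1}\,d\alpha .
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:transfer} and Proposition~\ref{prop:poisson}, for every $\lambda>0$,
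\[
\Vol_d[E^d_{\bX}(\alpha)]\ge\sV_d\,\ee^{-\lambda s}\big(1-\ee^{-\lambda/(d+1)}\big)^{d+1}\delta(\bX)^d .
\]
Choosing $\lambda$ so that $\ee^{-\lambda/(d+1)}=s/(1+s)$ gives the first bound. The second follows from~\eqref{eq:star}.
\end{proof}

In fixed dimension, a simpler argument does better at levels close to $1/2$. For $d=1$, the resulting bound is an immediate consequence of~\cite[Proposition~3.1]{dt}.

\begin{proposition}\label{prop:central}
Let $\bX\in L^1_d$. Then, for every $\alpha\in\,]0,1/2[$,
\[
\Vol_d[E^d_{\bX}(\alpha)]\ge\Big(\frac{2(1-2\alpha)}{d}\Big)^d\delta(\bX)^d .
\]
\end{proposition}

\begin{proof}
Assume that $\bX$ is centred, and let $\rho$ and $R$ be the radial functions of $Z(\bX)=\bigcup_tZ_t$ and $E^d_{\bX}(\alpha)$. Given $\bu\in\mathbb S^{d-1}$, choose $t$ with $\rho(\bu)\bu\in Z_t$. Then $-\rho(\bu)\bu\in Z_{1-t}$, so~\eqref{eq:dual} and convexity give
\[
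R(\bu)^d+R(-\bu)^d\ge\frac{\rho(\bu)^d}{(s+t)^d}+\frac{\rho(\bu)^d}{(s+1-t)^d}\ge\frac{2\rho(\bu)^d}{(s+1/2)^d}.
\]
Hence $\Vol_d[E^d_{\bX}(\alpha)]\ge(s+1/2)^{-d}\Vol_d[Z(\bX)]$. Now $(s+1/2)^{-1}=2(1-2\alpha)$, and $\Vol_d[Z(\bX)]\ge(\delta(\bX)/d)^d$ by Proposition~\ref{prop:zonoid} with $\ell=0$.
\end{proof}

\begin{remark}
By strict concavity of the logarithm,
\[
\ee\beta(\alpha)=\exp\Big(-\int_0^1\ln(s+t)\,dt\Big)>\frac1{s+1/2}=2(1-2\alpha).
\]
In view of~\eqref{eq:stirling}, Proposition~\ref{prop:central} is thus exponentially weaker than Proposition~\ref{prop:main} at every fixed level as $d\to\infty$.
\end{remark}

\section{Extremal distributions and optimal constants}\label{sec:extremal}

Two families of distributions show that little can be gained in the preceding estimates. Rare large deviations saturate the upper bounds~\eqref{eq:ct}, and laws with $d+1$ atoms nearly saturate the lower ones.

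\subsection{Expectile geometry for rare large deviations}

For $\varepsilon\in\,]0,1[$, let $\bX_\varepsilon$ be uniform on the sphere $\varepsilon^{-1}\mathbb S^{d-1}$ with probability $\varepsilon$, and equal to $0$ otherwise. It is centred and in Lewis position, so $\delta(\bX_\varepsilon)=\bE\norm{\bX_\varepsilon}=1$.

\begin{proposition}\label{prop:rare}
Let $d\ge1$ and $\alpha\in\,]0,1/2[$. As $\varepsilon\downarrow0$,
\[
\Vol_d[E^d_{\bX_\varepsilon}(\alpha)]\to\sK(d)\,s^{-d},\qquad
H_{\bX_\varepsilon}(\alpha)\to\sK(d)\,s^{-d},\qquad
\Vol_{d+1}[\cE^d_{\bX_\varepsilon}]\to\tK(d).
\]
Hence both constants in~\eqref{eq:ct}, and the constant $1$ in~\eqref{eq:sandwich}, are optimal.
\end{proposition}

\begin{proof}
The support function of $\widehat Z(\bX_\varepsilon)$ at $(x,\bu)$ is $(1-\varepsilon)x_++\bE[(\varepsilon x+\ip{\bm\vartheta}{\bu})_+]$, which tends to $x_++r_d\norm{\bu}$. Thus $\widehat Z(\bX_\varepsilon)$ converges to the cylinder $[0,1]\times r_dB^d$. By~\eqref{eq:dual}, the expectile region converges to $s^{-1}r_dB^d$, which gives the first limit.

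By~\eqref{eq:hull}, $v_N(\bX_\varepsilon)\to\sK(d)\int_0^1b_N=\binom Nd\sK(d)$ for each $N>d$. Since $\binom Nd/\sum_{k\le d}\binom Nks^k\to s^{-d}$ as $N\to\infty$, we get $\liminf_\varepsilon H_{\bX_\varepsilon}(\alpha)\ge\sK(d)s^{-d}$. The matching upper bound follows from Proposition~\ref{prop:sandwich} and the first limit.

The third limit follows from~\eqref{eq:star} by dominated convergence, the domination being provided by~\eqref{eq:ct}.
\end{proof}

\subsection{Expectile geometry for a distribution with $d+1$ atoms}

For these laws, which extend the two-point model of~\cite[Section~4.2]{ct}, the expectile volume is the generating function of a coupon-collector time.

\begin{proposition}\label{prop:simplex}
Let $\bX$ take affinely independent values $\bx_0,\dots,\bx_d\in\R^d$ with positive probabilities $p_0,\dots,p_d$, and let $\Delta$ be their convex hull. Let $T$ be the least $N$ such that all $d+1$ values occur among $\bX_1,\dots,\bX_N$. Then, for every $\alpha\in\,]0,1/2[$,
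\begin{equation}\label{eq:coupon}
\Vol_d[E^d_{\bX}(\alpha)]=\Vol_d[\Delta]\,\bE\big[(1+s)^{-(T-1)}\big].
\end{equation}
In particular,
\begin{equation}\label{eq:simplex}
\Vol_d[E^d_{\bS_d}(\alpha)]=\sV_d\prod_{k=1}^d\frac{k}{k+(d+1)s}\ \le\ \ee\sqrt{d+1}\;\sV_d\,\beta(\alpha)^d .
\end{equation}
\end{proposition}

\begin{proof}
After centring, \eqref{eq:dual} shows that $E^d_{\bX}(\alpha)$ consists of the points of $\Delta$ whose barycentric coordinates $q_i$ satisfy $\max_iq_i/p_i\le(1+1/s)\min_iq_i/p_i$. The barycentric coordinates of a uniform point of $\Delta$ are proportional to independent standard exponential variables $\xi_i$. With $\tau_i=\xi_i/p_i$ and $D=\max_i\tau_i-\min_i\tau_i$, it follows that
\[
\Vol_d[E^d_{\bX}(\alpha)]=\Vol_d[\Delta]\,\bP\big[\min\nolimits_i\tau_i\ge sD\big].
\]
Realize $\tau_i$ as the first arrival marked $\bx_i$ in a unit-rate Poisson process with independent marks $\bX_1,\bX_2,\dots$. Then $\min_i\tau_i$ is the first arrival time, which is standard exponential. It is independent of $D$, the sum of the next $T-1$ interarrival times, and $T$ depends only on the marks. The probability above is therefore $\bE[\ee^{-sD}]=\bE[(1+s)^{-(T-1)}]$.

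For $\bS_d$, the variable $T-1$ is a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $k/(d+1)$, $k=1,\dots,d$. Such a variable $G$ with parameter $p$ satisfies $\bE[(1+s)^{-G}]=p/(p+s)$. This gives the product in~\eqref{eq:simplex}, which is estimated in Appendix~\ref{app:product}.
\end{proof}

\begin{corollary}
For each $d\ge1$, the factor $d+1$ in~\eqref{eq:sandwich} cannot be replaced by a smaller constant independent of $\alpha$.
\end{corollary}

\begin{proof}
In Proposition~\ref{prop:simplex}, take $\Vol_d[\Delta]=1$ and $p_1=\dots=p_d=\varepsilon<1/d$. The union bound gives $v_N(\bX)=\bP[T\le N]\le\binom Nd\,d!\,\varepsilon^d$, whence $H_{\bX}(\alpha)\le d!\,\varepsilon^ds^{-d}$. Keeping only the event $\{T=d+1\}$, of probability $(d+1)!\,(1-d\varepsilon)\varepsilon^d$, in~\eqref{eq:coupon}, we find
\[
\frac{\Vol_d[E^d_{\bX}(\alpha)]}{H_{\bX}(\alpha)}\ge(d+1)(1-d\varepsilon)\Big(\frac{s}{1+s}\Big)^d .
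\]
Let $\varepsilon\downarrow0$ and $\alpha\uparrow1/2$.
\end{proof}

\subsection{The optimal reverse constants}

Define
\[
\sk(d,\alpha):=\inf_{\bX}\frac{\Vol_d[E^d_{\bX}(\alpha)]}{\delta(\bX)^d},
\qquad
\tk(d):=\inf_{\bX}\frac{\Vol_{d+1}[\cE^d_{\bX}]}{\delta(\bX)^d},
\]
where $\bX$ ranges over the elements of $L^1_d$ with $\delta(\bX)>0$. By~\eqref{eq:ct} and Proposition~\ref{prop:rare}, the corresponding suprema are $\sK(d)s^{-d}$ and $\tK(d)$.

\begin{proposition}\label{prop:constants}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $d\ge1$ and $\alpha\in\,]0,1/2[$,
\[
\sV_d\,\beta(\alpha)^{d+1}\le\sk(d,\alpha)\le\ee\sqrt{d+1}\;\sV_d\,\beta(\alpha)^d .
\]
In particular, $d\,\sk(d,\alpha)^{1/d}\to\ee\beta(\alpha)$ as $d\to\infty$ with $\alpha$ fixed.
\item[(ii)] There is an absolute constant $C$ such that, for every $d\ge1$,
\[
\sV_d\,J_d\le\tk(d)\le C\sqrt d\;\sV_d\,J_d .
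\]
Moreover, $d\,\tk(d)^{1/d}\to\cc=\ee\max_\alpha\alpha\beta(\alpha)$ as $d\to\infty$.
\item[(iii)] For fixed $d$, one has $\sk(d,\alpha)\to\sV_d$ as $\alpha\downarrow0$, and $\sk(d,\alpha)\sim(2(1-2\alpha)/d)^d$ as $\alpha\uparrow1/2$. In dimension one, $\sk(1,\alpha)=2(1-2\alpha)$ and $\tk(1)=1/12$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Combine Proposition~\ref{prop:main}, \eqref{eq:simplex} and~\eqref{eq:stirling}.

(ii) Proposition~\ref{prop:main}, \eqref{eq:simplex} and~\eqref{eq:star} give
\[
\sV_d\,J_d\le\tk(d)\le\Vol_{d+1}[\cE^d_{\bS_d}]\le\ee\sqrt{d+1}\;\sV_d\,J_d',
\qquad J_d':=\int_0^{1/2}(\alpha\beta(\alpha))^d\,d\alpha .
\]
The function $\beta$ extends continuously to $[0,1/2]$, with $\beta(0)=1$ and $\beta(1/2)=0$. In terms of $s$,
\[
\alpha\beta(\alpha)=\frac1{1+2s}\Big(\frac s{1+s}\Big)^{1+s},
\qquad
\frac{d}{ds}\ln(\alpha\beta(\alpha))=\frac1{s(1+2s)}-\ln\Big(1+\frac1s\Big).
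\]
Both $1+2s$ and $s\ln(1+1/s)$ are positive and strictly increasing, and their product increases from $0$ to $\infty$. Hence $\alpha\beta(\alpha)$ has a unique maximizer $\alpha_*\in\,]0,1/2[$, determined by
\begin{equation}\label{eq:root}
s(1+2s)\ln(1+1/s)=1 .
\end{equation}
The probability densities $(\alpha\beta(\alpha))^d/J_d'$ therefore concentrate at $\alpha_*$, and $J_d/J_d'\to\beta(\alpha_*)>0$. Thus $J_d'/J_d$ is bounded, which provides $C$. Since $(J_d')^{1/d}\to\alpha_*\beta(\alpha_*)$, the limit follows from~\eqref{eq:stirling}.

(iii) The product in~\eqref{eq:simplex} is at most one, so $\sV_d\beta(\alpha)^{d+1}\le\sk(d,\alpha)\le\sV_d$. This gives the limit as $\alpha\downarrow0$.

Next, let $\bX$ be uniform on the $2d$ signed coordinate vectors. It is centred and in Lewis position, $\delta(\bX)=1$, and $Z(\bX)$ is a cube of side $1/d$. By~\eqref{eq:dual}, $E^d_{\bX}(\alpha)\subseteq s^{-1}Z(\bX)$. Together with Proposition~\ref{prop:central}, this yields
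\[
\Big(\frac{2(1-2\alpha)}{d}\Big)^d\le\sk(d,\alpha)\le\Big(\frac{1-2\alpha}{\alpha d}\Big)^d,
\]
and the ratio of the two bounds tends to one as $\alpha\uparrow1/2$.

For $d=1$, formula~\eqref{eq:simplex} gives the length $2/(1+2s)=2(1-2\alpha)$. So $\bS_1$ attains the bound of Proposition~\ref{prop:central} at every level, and $\tk(1)=\int_0^{1/2}2\alpha(1-2\alpha)\,d\alpha=1/12$.
\end{proof}

Solving~\eqref{eq:root} numerically gives $s\approx0.4498$, $\alpha_*\approx0.2368$ and $\cc\approx0.262$. Proposition~\ref{prop:constants}(ii), Proposition~\ref{prop:rare} and~\eqref{eq:stirling} establish~\eqref{eq:rates} and the optimality of both of its constants.

\subsection{Expectile-based inequality indices}

Let $\bX\in L^1_d$ have nonnegative coordinates with positive means, and let $\widetilde{\bX}$ be obtained by dividing each coordinate by its mean. Let $\psi\ge0$ be a measurable weight on $]0,1/2[$ such that
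\[
\kappa^+_{\psi,d}:=\int_0^{1/2}\psi(\alpha)\Big[\frac{1-2\alpha}{\alpha(1-\alpha)}\Big]^d d\alpha\ \in\ ]0,\infty[ .
\]
The index of~\cite[Section~5.3]{ct} is
\[
I^e_{\psi,d}(\bX):=\frac1{\kappa^+_{\psi,d}}\int_0^{1/2}\psi(\alpha)\Vol_d[E^d_{\widetilde{\bX}}(\alpha)]\,d\alpha ,
\]
and $I^e_{d,d}$ denotes the canonical case $\psi(\alpha)=\alpha^d$.

\begin{corollary}\label{cor:index}
Under these assumptions,
\[
I^e_{\psi,d}(\bX)\ \ge\ \frac{\sV_d\,\delta(\widetilde{\bX})^d}{\kappa^+_{\psi,d}}\int_0^{1/2}\psi(\alpha)\,\beta(\alpha)^{d+1}\,d\alpha .
\]
Moreover, uniformly over such $\bX$ as $d\to\infty$,
\[
(\cc-o(1))\,\delta(\widetilde{\bX})\ \le\ d\,I^e_{d,d}(\bX)^{1/d}\ \le\ (\sqrt{\ee}+o(1))\,\delta(\widetilde{\bX}),
\]
and both $\cc$ and $\sqrt{\ee}$ are best possible.
\end{corollary}

\begin{proof}
The first claim follows by integrating Proposition~\ref{prop:main}. For $\psi(\alpha)=\alpha^d$ one has $1/(2(d+1))\le\kappa^+_{\psi,d}\le1/2$, so the second claim follows from~\eqref{eq:rates}.

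For optimality, let $\bY$ be $\bS_d$ or $\bX_\varepsilon$. It is bounded and centred, so $(1,\dots,1)+\eta\bY$ has nonnegative coordinates with unit means when $\eta>0$ is small. This transformation does not change the ratio of any expectile volume to $\delta^d$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:sandwich} also limits the information that these indices add to expected hull volumes. If $\bX$ and $\bY$ are as above and $v_N(\widetilde{\bX})\le v_N(\widetilde{\bY})$ for all $N$, then $I^e_{\psi,d}(\bX)\le(d+1)\,I^e_{\psi,d}(\bY)$ for every admissible weight. On the scale of $d$-th roots, the factor $(d+1)^{1/d}$ tends to one.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The moment bounds of~\cite{ct} have optimal constants and, in their affine form, they can be reversed for every integrable law. The best reverse constants are now known up to a factor $O(\sqrt d)$, at each fixed level and for the star-shaped set. This determines their exponential order exactly.

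We have not removed the factor $O(\sqrt d)$, and we have not identified exact minimizers when $d\ge2$. In those dimensions the law of $\bS_d$ is not a minimizer at every level: by~\eqref{eq:simplex} and Proposition~\ref{prop:constants}(iii),
\[
\lim_{\alpha\uparrow1/2}\frac{\Vol_d[E^d_{\bS_d}(\alpha)]}{\sk(d,\alpha)}=\sqrt{d+1}\,\Big(\frac d{d+1}\Big)^{d/2}>1 .
\]
Whether it attains $\tk(d)$, as it does for $d=1$, remains open.

\appendix

\section{Proof of Proposition~\ref{prop:hull}}\label{app:hull}

No centring is needed in this proof. Suppose first that $\bX$ takes finitely many values $\bx_1,\dots,\bx_k$, with probabilities $p_1,\dots,p_k$, and put $\by_i=(1,\bx_i)$. For a polyhedron $Q$ contained in the cone generated by the $\by_i$, let
\[
\gamma(Q):=\int_Q\ee^{-t}\,dt\,d\bz<\infty .
\]
We claim that, for every $i$ and $r\ge0$,
\begin{equation}\label{eq:affine}
\gamma\big(Q+[0,r]\,\by_i\big)=\ee^{-r}\gamma(Q)+(1-\ee^{-r})\,\gamma\big(Q+[0,\infty[\,\by_i\big).
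\end{equation}
Parametrize each line parallel to $\by_i$ by its first coordinate $t$. If the line misses $Q$, it misses all three sets. Otherwise it meets $Q$ in an interval with endpoints $t_0\le t_1\le\infty$, and
\[
\ee^{-t_0}-\ee^{-t_1-r}=\ee^{-r}\big(\ee^{-t_0}-\ee^{-t_1}\big)+(1-\ee^{-r})\,\ee^{-t_0}.
\]
Integrating this identity over the lines proves~\eqref{eq:affine}.

Apply~\eqref{eq:affine} in turn to each summand of $\lambda\widehat Z(\bX)=\sum_i[0,\lambda p_i]\,\by_i$. This gives
\[
\gamma\big(\lambda\widehat Z(\bX)\big)=\bE\Big[\gamma\Big(\sum_{i\in\Sigma}[0,\infty[\,\by_i\Big)\Big],
\]
where the random set $\Sigma$ contains each $i$ independently with probability $1-\ee^{-\lambda p_i}$. The section of the cone on the right at height $t>0$ is $t\conv\{\bx_i:i\in\Sigma\}$. Its $\gamma$-measure is therefore $d!\,\Vol_d[\conv\{\bx_i:i\in\Sigma\}]$. Moreover, $\{\bx_i:i\in\Sigma\}$ has the law of the set of values seen in a sample of Poisson size with mean $\lambda$. Hence
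\[
d!\,w_\lambda(\bX)=\gamma\big(\lambda\widehat Z(\bX)\big)=\lambda^{d+1}\int_0^1\ee^{-\lambda t}a_{\bX}(t)\,dt .
\]
Multiplying by $\ee^\lambda$ and comparing the coefficients of $\lambda^N$ gives, for $N>d$,
\[
\frac{v_N(\bX)}{N!}=\frac1{d!\,(N-d-1)!}\int_0^1(1-t)^{N-d-1}a_{\bX}(t)\,dt,
\]
which is the first formula in~\eqref{eq:hull}.

For general $\bX\in L^1_d$, choose finitely valued Borel maps $g_j\colon\R^d\to\R^d$ with $g_j(\bx)\to\bx$ and $\norm{g_j(\bx)}\le\norm{\bx}$ for all $\bx$. Then $g_j(\bX)\to\bX$ in $L^1_d$, so the integrals of $b_N(t)$ over the corresponding lift zonoids converge. By Carath\'eodory's theorem and Hadamard's determinant inequality,
\[
\Vol_d[\conv\{\bx_1,\dots,\bx_N\}]\le\frac1{d!}\binom N{d+1}\prod_{i=1}^N(1+\norm{\bx_i}).
\]
Dominated convergence therefore gives $v_N(g_j(\bX))\to v_N(\bX)$, and the first formula holds for $\bX$. The second follows by summing against the Poisson weights, using Tonelli's theorem.\qed

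\section{Proof of the estimate in~\eqref{eq:simplex}}\label{app:product}

Put $n=d+1$ and $f(x)=\ln(1+ns/x)$ for $x>0$. The product in~\eqref{eq:simplex} equals $\exp(-\sum_{k=1}^df(k))$. Direct integration gives
\[
\int_0^nf=-n\ln\beta(\alpha),
\qquad
\int_0^1f=f(1)+ns\ln\Big(1+\frac1{ns}\Big)\le f(1)+1 .
\]
Since $f$ is convex, the trapezoidal rule yields
\[
\int_1^nf\le\sum_{k=1}^df(k)-\tfrac12f(1)+\tfrac12f(n).
\]
Adding the two inequalities, we obtain
\[
-n\ln\beta(\alpha)\le\sum_{k=1}^df(k)+\tfrac12f(1)+\tfrac12f(n)+1,
\]
that is,
\[
\prod_{k=1}^d\frac k{k+ns}\le\ee\sqrt{(1+ns)(1+s)}\;\beta(\alpha)^n .
\]
Finally, $1+ns\le n(1+s)$ and $(1+s)\beta(\alpha)=(s/(1+s))^s\le1$. The right-hand side is therefore at most $\ee\sqrt n\,\beta(\alpha)^d$.\qed

\end{document}
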